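# How Far Can a Finite Ensemble Take MOReL? Matching Bounds for Linearly Parameterized Dynamics with Action Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

MOReL plans in a learned model that halts wherever the model cannot be trusted. Its analysis assumes a detector that certifies accuracy, while its implementation thresholds the disagreement of a few models. We determine what an ensemble of $k$ models can achieve for Gaussian dynamics that are linear in known features, where the features are Lipschitz in the current and past actions. We give an explicit formula for the worst-case suboptimality, for halting and for reward penalties, up to polynomial factors that do not depend on the sample size. Randomized least squares attains the formula. No linear ensemble fitted without rewards does better when the feature dimension exceeds $(k-1)p$, even with expert data and a threshold tuned in the true environment. Here $p$ and $q$ denote the observation and action dimensions.

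Without memory, the halting rate is $n^{-(m-q)/(3m-q)}$, provided $m=(k-1)p$ is at least 3 and exceeds $q$. With memory, the planner can combine several actions to defeat the ensemble. If their influence fades as $\omega^i$ and the discount is $\gamma$, an error floor of order $(\gamma\sqrt\omega)^{m/q}$ remains at every sample size.

## 1 Introduction

A planner that optimizes a learned model is drawn to the model's mistakes. In offline reinforcement learning (RL), no new data arrives to correct them. Kidambi, Rajeswaran, Netrapalli and Joachims [1] address this with MOReL, which sends every "unknown" state-action pair to an absorbing state of low reward. They show that values in this pessimistic MDP approximately lower-bound true values, and that the output asymptotically matches or beats the logging policy.

These guarantees concern an idealized detector. The implemented detector declares a pair known when four models make nearly the same prediction there. Models can agree and still be wrong, and the planner is free to search for such places. This raises the question of how much of the theory survives with the implemented detector, and how much better training of the ensemble could recover.

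The answer comes from comparing two quantities. Agreement of $k$ models with $p$ outputs imposes $m=(k-1)p$ equations. The planner gains $q$ variables per step, and older variables remain useful for as long as they affect the dynamics.

**Our contributions.** We study linearly parameterized Gaussian dynamics with Lipschitz features (Section 3), with $m\ge3$ and a planning oracle.

- We prove the two-sided value bound of [1] for the disagreement detector of a randomized least-squares ensemble, without assuming that it is calibrated.
- We bound the resulting suboptimality for every sample size, ensemble size and memory profile. The bounds cover halting and reward penalties.
- We prove a lower bound that matches up to polynomial factors independent of the sample size. When the feature dimension exceeds $m$, it applies to every linear ensemble fitted without rewards, every threshold, and every nondecreasing penalty.
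- For geometrically fading memory, we obtain the trade-off between models and data. Below one critical ensemble size, no amount of data gives accuracy $\epsilon$. Above a second, halting needs $\epsilon^{-3+o(1)}$ trajectories. We compute the exponent between the two.

## 2 Related Work

**Pessimism with exact uncertainty.** The sample complexity of tabular model-based offline RL is known up to logarithmic factors [3]. For linearly parameterized Gaussian dynamics [4], exact confidence ellipsoids give rate $n^{-1/2}$, up to logarithms, under coverage of one comparator policy [5, 6]. Our lower bound therefore measures the cost of representing uncertainty by $k$ models. Subtracting an uncertainty penalty from the reward is the approach of MOPO [2].

**Ensembles.** Randomized least squares is a standard way to build an ensemble [7]. The closest offline guarantee we know is for VIPeR [8], which takes the minimum of logarithmically many value estimates in a finite state-action space. For online linear bandits, Janz, Akhavan and Szepesvári [9] show that ensemble sampling works with $O(d\log n)$ members and can fail with $d/2$. Their lower bound, like ours, uses a direction that the ensemble misses, but their action set contains all directions. Here the planner can only approximate that direction, and the quality of the approximation sets the rate. Ensemble size in model-based offline RL is studied empirically in [10]. A correspondence between output heads and ensemble members appears in [11].

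**Geometric tools.** Our upper bound uses the net and small-ball argument of embedding theory [12, 13]. Our lower bound folds a box onto the faces of a cube, an idea related to maps between rectangles [14] and Lipschitz maps onto cubes [15]. We prove the quantitative version needed here. The fading-memory metric follows [16], and our quadratic penalty resembles the inverse-count bonus of [17].

## 3 Problem Formulation

**Dynamics.** Observations are $y_t\in\mathbb R^p$, with $y_0\sim\rho_0$, and actions are $a_t\in[0,1]^q$. The system evolves as
$$y_{t+1}=\Theta\,\phi_t(y_t;a_0,\dots,a_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_p)\ \text{independently}.$$
The matrix $\Theta\in\mathbb R^{p\times d}$ is unknown and has $\|\Theta\|_{\rm op}\le B$. The features are known, have $\|\phi_t\|_2\le1$, and satisfy
$$\|\phi_t(y;a_{0:t})-\phi_t(y;a'_{0:t})\|_2\le L\max_{0\le i\le t}w_i\|a_{t-i}-a'_{t-i}\|_\infty. \tag{1}$$
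Here $B,L\ge1$, and $1=w_0\ge w_1\ge\dots\ge0$ is the **memory profile**. The dependence on $y$ and $t$ is arbitrary. All maps are measurable.

The case $w_1=0$ has no action memory. A delay gives a finite window. A stable linear filter on the actions, such as actuator lag, gives $w_i=\omega^i$ for some $\omega<1$.

**Objective.** We view the system as an MDP whose state is the history. Rewards are known functions of the state and action with values in $[0,1]$, and $\rho_0$ is known. The discount is $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ and let $J(\pi)$ be the expected discounted return.

**Offline data.** The dataset consists of $n$ independent trajectories of a logging policy $\pi_b$. Put
$$\Sigma_\pi=(1-\gamma)\,\mathbb E_\pi\sum_t\gamma^t\phi_t\phi_t^\top .$$
The coverage coefficient $C_\pi$ is the least $C\ge1$ with $\Sigma_\pi\preceq C\,\Sigma_{\pi_b}$, and is infinite if there is none.

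Throughout, $m=(k-1)p\ge3$. The letter $K$ denotes a fixed polynomial in $k,p,d,B,L,H$, which may change from line to line. It does not depend on $n$, $q$ or $w$.

## 4 Algorithmic Framework

We first define the class of methods covered by the lower bound, and then the member of this class that attains it.

**Definition 1 (Fitting rule).** A fitting rule maps the logged observations and actions to matrices $\hat\Theta,\Theta_1,\dots,\Theta_k\in\mathbb R^{p\times d}$. It may be randomized and may know $\phi$, $\rho_0$ and $\pi_b$. It does not use rewards. The discrepancy of a feature vector $x$ is
$$\mathrm{disc}(x)=\max_{i,j}\|(\Theta_i-\Theta_j)x\|_2 .$$

This is the statistic used in [1, Section 4.2]. The planning model $\hat\Theta$ is arbitrary; it could be a member of the ensemble or their mean.

**Definition 2 (Pessimistic MDPs).** Both of the following use $\hat\Theta$ in place of $\Theta$.

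- The *halting MDP* has parameters $\tau,\kappa\ge0$. A pair is unknown if $\mathrm{disc}(\phi_t)>\tau$. After collecting the reward at an unknown pair, the process moves to an absorbing state with reward $-\kappa$.
- The *penalized MDP* subtracts $b(\mathrm{disc}(\phi_t))$ from the reward, where $b:[0,\infty)\to[0,\infty)$ is nondecreasing.

We write $\tilde J$ for the value in the pessimistic MDP under discussion.

> **Algorithm 1: MOReL with a randomized least-squares ensemble**
> 1. From each trajectory keep one transition $(x_i,y_i')=(\phi_t,y_{t+1})$, choosing $t$ independently with probability $(1-\gamma)\gamma^t$.
> 2. Set $\Lambda=I+\sum_i x_ix_i^\top$ and $\hat\Theta=\sum_i y_i'x_i^\top\Lambda^{-1}$.
> 3. Set $\Theta_j=\hat\Theta+G_j\Lambda^{-1/2}$ for $j\le k$, where the $G_j$ have independent standard normal entries.
> 4. Build a pessimistic MDP and return a policy $\pi_{\rm out}$ that is $\epsilon_\pi$-optimal in it.

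Step 3 has the same law as $k$ ridge regressions with independently perturbed targets and priors [7].

### 4.1 Theoretical Results

The following quantities determine the rates.

**Definition 3.** Let $\ell_{t,1}\ge\ell_{t,2}\ge\cdots$ list $w_0,\dots,w_t$, each repeated $q$ times, followed by zeros. For $\delta\in(0,1]$ put
$$v_t(\delta)=\Big(\prod_{j=1}^m\max\{\ell_{t,j},\delta\}\Big)^{1/m},\qquad \Psi(\delta)=\max_{t\ge0}\gamma^tv_t(\delta),$$
$$R_{\rm halt}=\sup_{t,\delta}\ \min\Big\{\gamma^tv_t(\delta),\frac1{n\delta^2}\Big\},\qquad R_{\rm pen}=\sup_{t,\delta}\ v_t(\delta)\min\Big\{\gamma^t,\frac1{n\delta^2}\Big\}.$$

In the metric of (1), the action sequences up to time $t$ form a box with sides $\ell_{t,j}$. Informally, $v_t(\delta)$ is the largest model error that a search over this box can hide behind a discrepancy of $\delta$.

Each $v_t$ is continuous and nondecreasing, with $\delta\le v_t(\delta)\le1$, and $v_t=v_m$ for $t\ge m$. Also $n^{-1/2}\le R_{\rm pen}\le R_{\rm halt}$, where the first inequality follows from $t=0$ and $\delta=n^{-1/2}$. All proofs are in Appendix A.

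**Theorem 1 (Policy value with ensemble disagreement).** Fix $\delta\in(0,1]$. Run Algorithm 1 with halting, $\kappa=0$ and $\tau=10\sqrt{kpd}\,\delta$. With probability at least $0.9$, every policy $\pi$ satisfies
$$J(\pi)-H\,\mathbb E\big[\gamma^{T^\pi_{\mathcal U}}\big]-K\Psi(\delta)\ \le\ \tilde J(\pi)\ \le\ J(\pi)+K\Psi(\delta)$$
and
$$\mathbb E\big[\gamma^{T^\pi_{\mathcal U}}\big]\le \frac{100HdC_\pi}{n\delta^2}.$$
Here $T^\pi_{\mathcal U}$ is the hitting time of the unknown pairs in the true MDP.

Thus $\Psi(\delta)$ plays the role of the certified accuracy $\alpha$ in [1, Theorem 1].

**Theorem 2 (Upper bound).** Let $R=R_{\rm halt}$ for halting and $R=R_{\rm pen}$ for penalties. In the first case use Theorem 1 with $\delta=(2nR)^{-1/2}$. In the second use $b(x)=H\min\{1,2nRx^2\}$. With probability at least $0.9$, the output of Algorithm 1 satisfies, for every $\pi$,
$$J(\pi)-J(\pi_{\rm out})\le KC_\pi R+\epsilon_\pi .$$

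Neither a different fitting rule nor better tuning can improve on $R$.

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Fix $n,k,p,q,w,\gamma$, any $d>m$, and any fitting rule. Choose halting or penalties, and let $R$ be the corresponding rate.

Then there is an instance with $B=L=1$ in which $\pi_b$ is optimal, and an event of probability at least $0.9$ on which
$$J(\pi_b)-J(\pi_{\rm out})\ \ge\ \frac{c}{m^3}\,R-\epsilon_\pi .$$
On this event the inequality holds simultaneously for all $(\tau,\kappa)$, or for all $b$, and for all $\epsilon_\pi$-optimal policies of the resulting pessimistic MDP.

In particular, the bound applies when the pessimism parameters are selected by rollouts in the true environment, as in [1]. It is consistent with the theory in [1], which assumes a certifying detector.

## 5 Consequences for Ensemble Size

We evaluate the rates to answer three questions.

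### What does a fixed ensemble achieve when memory is short?

**Corollary 4 (Finite window).** Let $w_i=1$ for $i<W$ and $w_i=0$ otherwise. If $m>qW$, then up to factors in $[\gamma^{W-1},1]$,
$$R_{\rm halt}= n^{-\frac{m-qW}{3m-qW}},\qquad R_{\rm pen}= n^{-\frac{m-qW}{2m}}.$$

Every additional model strictly improves the exponent, and no fixed ensemble reaches $1/3$ or $1/2$. For example, take $p=17$, $q=6$ and no memory. The halting exponent is $11/45\approx0.24$ with two models and $45/147\approx0.31$ with four.

### What remains with unlimited data?

**Corollary 5 (Error floor).** As $n\to\infty$, both rates decrease to
$$\gamma^{\lceil m/q\rceil-1}\Big(\prod_{j=1}^m w_{\lceil j/q\rceil-1}\Big)^{1/m}.$$
If $w_i=\omega^i$ and $q$ divides $m$, this equals $(\gamma\sqrt\omega)^{m/q-1}$.

If all $w_i$ are positive, every fixed ensemble size therefore has a positive worst-case loss relative to the logging policy, however fast the memory fades. The planner waits about $m/q$ steps, until it has as many variables as the ensemble has equations. The square root arises because surplus range in recent actions can make up for the small range of older ones. What matters is the geometric mean of the ranges.

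### How do models trade against data?

**Corollary 6 (Trade-off).** Fix $p,q,\gamma,B,L$, a bound $C\ge1$, and $w_i=\omega^i$ with $0<\omega<1$. Put $g=\log(1/\gamma)$ and $a=\log(1/\omega)$. Let $\epsilon\to0$ with
$$\frac{(k-1)p}{q\log(1/\epsilon)}\to x\in(0,\infty),\qquad m<d\le\epsilon^{-o(1)},\qquad \epsilon_\pi\le\epsilon/2 .$$
Let $n^*$ be the least sample size at which some halting method with $k$ models competes within $\epsilon$, with probability $0.9$ on every instance, against all policies with $C_\pi\le C$. Then:

| Ensemble size | $n^*$ |
|---|---|
| $x<1/(g+a/2)$ | infinite for all small $\epsilon$ |
| $1/(g+a/2)<x<1/g$ | $\epsilon^{-1-2\zeta(x)+o(1)}$ |
| $x\ge1/g$ | $\epsilon^{-3+o(1)}$ |

where $\zeta(x)=(g+a)x-\sqrt{ax\,(ax+2gx-2)}$.

## 6 Conclusions

For the dynamics studied here, the guarantees of MOReL extend to the disagreement detector at a cost given by Definition 3. Randomized least squares already attains this cost, so a better rate requires leaving the framework of Definitions 1 and 2.

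The bounds match only up to the factors $KC_\pi$ and $m^3$. The lower bound is a worst-case statement whose instance depends on $n$ and $k$. It does not cover ensembles that learn their features or are fitted using rewards, nor planners restricted to a small policy class.

## Appendix A: Proofs

### A.1 Preliminaries

We use the simulation lemma [18] in the following form. Suppose two MDPs differ only in their transitions, and their rewards lie in an interval of length $A$. Then the two values of any policy differ by at most
$$AH\,\mathbb E\sum_t\gamma^t\,\mathrm{TV}_t,$$
where $\mathrm{TV}_t$ is the total variation distance between the transitions at the pair visited at time $t$. The expectation may be taken in either MDP. Indeed, under stepwise maximal coupling, the runs first separate at time $t+1$ with probability at most $\mathbb E\,\mathrm{TV}_t$.

Write
$$\psi_t=\Lambda^{-1/2}\phi_t,\qquad \beta=B+\sqrt{50pd},\qquad \Gamma=10\sqrt{kpd}.$$
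Each of the following events has probability at least $0.98$.

- **(E1)** $\|(\hat\Theta-\Theta)\Lambda^{1/2}\|_{\rm op}\le\beta$.
- **(E2)** $\mathrm{tr}(\Lambda^{-1}\Sigma_{\pi_b})\le100d/n$.
- **(E3)** $\mathrm{disc}(x)\le\Gamma\|\Lambda^{-1/2}x\|_2$ for all $x$.

For (E1), the matrix equals $-\Theta\Lambda^{-1/2}+\sum_i\xi_ix_i^\top\Lambda^{-1/2}$, where $\xi_i$ is the noise of the $i$th retained transition. These noises are independent of all the $x_i$. The second term therefore has expected squared Frobenius norm at most $pd$, and Markov's inequality applies.

For (E2), add an independent sample $x_0$ and put $\Lambda'=\Lambda+x_0x_0^\top\preceq2\Lambda$. By exchangeability,
$$\mathbb E\,x_0^\top\Lambda^{-1}x_0\le2\,\mathbb E\,x_0^\top\Lambda'^{-1}x_0\le \frac{2d}{n+1}.$$
Apply Markov's inequality. Finally, (E3) holds whenever $\sum_j\|G_j\|_F^2\le50kpd$.

On these events $\|\hat\Theta\|_{\rm op}\le2\beta$. Moreover, comparing the true and learned transitions,
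$$\mathrm{TV}_t\le\beta\|\psi_t\|_2,\qquad \mathbb E_\pi\sum_t\gamma^t\|\psi_t\|_2^2\le\frac{100HdC_\pi}{n}. \tag{2}$$

The main step bounds the error by the discrepancy for all action sequences at once.

**Lemma 7.** Fix scales $\delta_t\in(0,1]$ and write $\bar v_t=v_t(\delta_t)$. There are random functions $Y_t:\mathbb R^p\to[0,\infty]$ such that, with probability at least $0.9$, (E1)–(E3) and both statements below hold.

(a) For all $t$, $y$ and $a_{0:t}$,
$$\|\psi_t\|_2\le Y_t(y)\big(2\Gamma L+\mathrm{disc}(\phi_t)/\delta_t\big).$$

(b) For every policy, under either the true or the learned dynamics,
$$\mathbb E\sum_t\gamma^t\Big(Y_t(y_t)+\frac{Y_t(y_t)^2}{\bar v_t}\Big)\le K\sum_t\gamma^t\bar v_t .$$

*Proof.* Fix $t$ and put $\sigma=\max\{\delta_t,\ell_{t,m}\}$. For $j\le m$ we have $\max\{\ell_{t,j},\delta_t\}\ge\sigma$, and all later sides are at most $\sigma$. Cut the first $m$ sides into intervals of length at most $\sigma$. This gives a $\sigma$-net of the action sequences, in the metric of (1), of size at most
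$$\prod_{j\le m}\frac{2\max\{\ell_{t,j},\delta_t\}}{\sigma}=\Big(\frac{2\bar v_t}{\sigma}\Big)^m .$$
For fixed $y$, let $\phi^i$ and $\psi^i$ be the vectors at the net points. Define
$$Y_t(y)=\sigma\max\Big\{1,\ \max_{i:\ \psi^i\ne0}\frac{\|\psi^i\|_2}{\mathrm{disc}(\phi^i)}\Big\}.$$

*Part (a).* Since $\Lambda\succeq I$, every $\psi_t$ is within $L\sigma$ of some $\psi^i$. The discrepancy is a seminorm, so (E3) gives
$$\|\psi_t\|_2\le L\sigma+\frac{Y_t(y)}{\sigma}\big(\mathrm{disc}(\phi_t)+\Gamma L\sigma\big).$$
This implies (a), because $\delta_t\le\sigma\le Y_t(y)$ and $\Gamma\ge1$.

*A tail bound.* Condition on the data and on $G_1$. The $m$ coordinates of the vectors $(G_j-G_1)\psi^i$, $j\ge2$, are independent Gaussians of variance $\|\psi^i\|_2^2$. Hence $\Pr(\mathrm{disc}(\phi^i)\le u\|\psi^i\|_2)\le u^m$. A union bound gives
$$\Pr\big(Y_t(y)>u\big)\le(2\bar v_t/u)^m\qquad\text{for }u\ge\sigma. \tag{3}$$

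*Part (b).* Under either dynamics, the conditional mean of $y_t$ has norm at most $2\beta$ for $t\ge1$. Whatever the policy, the law of $y_t$ is thus dominated by the measure $\nu_t$ with density
$$(2\pi)^{-p/2}\exp\big(-\tfrac12(\|y\|_2-2\beta)_+^2\big).$$
Cauchy–Schwarz gives $\|y\|_2^2\le\big(1+(\|y\|_2-2\beta)_+^2\big)(1+4\beta^2)$. So $\nu_t$ has mass at most $\sqrt e\,(1+4\beta^2)^{p/2}\le Z$, where $Z=2(3\beta)^p$. For $t=0$ take $\nu_0=\rho_0$.

Put $u_t=2\bar v_tZ^{1/m}$. Since $m\ge p$, we have $\sigma\le\bar v_t\le u_t\le12\beta\bar v_t$. For every policy, the mean of $Y_t(y_t)^2$ is at most
$$S_t=u_t^2+\int(Y_t^2-u_t^2)_+\,d\nu_t .$$
By (3) and Fubini's theorem, the expectation of $S_t$ over the ensemble is at most
$$u_t^2+Z\int_{u_t}^\infty2u\Big(\frac{2\bar v_t}{u}\Big)^m du=u_t^2\Big(1+\frac2{m-2}\Big)\le432\beta^2\bar v_t^2 .$$
By Markov's inequality, $\sum_t\gamma^tS_t/\bar v_t\le K\sum_t\gamma^t\bar v_t$ with probability at least $0.98$. The mean of $Y_t(y_t)$ is at most $\sqrt{S_t}\le S_t/\bar v_t$, which gives (b). The four failure probabilities sum to at most $0.08$. ∎

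### A.2 Upper bounds

**Proof of Theorem 1.** Apply Lemma 7 with $\delta_t=\delta$. Since $\tau=\Gamma\delta$, every known pair has $\mathrm{TV}_t\le3\beta\Gamma L\,Y_t(y_t)$.

Let $J'$ be the value in the MDP that has the true dynamics and the same halting rule. Coupling until the halt gives
$$0\le J(\pi)-J'(\pi)\le H\,\mathbb E\big[\gamma^{T^\pi_{\mathcal U}}\big].$$
This MDP and the pessimistic one differ only at known pairs, and halting only removes probability from the true trajectories. The simulation lemma and Lemma 7(b) give
$$|\tilde J(\pi)-J'(\pi)|\le K\sum_t\gamma^tv_t(\delta)\le K(m+H)\Psi(\delta).$$
The last step uses $v_t=v_m$ for $t\ge m$.

By (E3), an unknown pair has $\|\psi_t\|_2>\delta$. Therefore $\gamma^{T^\pi_{\mathcal U}}\le\sum_t\gamma^t\|\psi_t\|_2^2/\delta^2$, and (2) completes the proof. ∎

**Proof of Theorem 2.** *Halting.* We have $\delta\le1$ and $1/(n\delta^2)=2R>R$. The definition of $R_{\rm halt}$ then forces $\Psi(\delta)\le R$. Apply Theorem 1 to $\pi$ and $\pi_{\rm out}$, and use $\tilde J(\pi_{\rm out})\ge\tilde J(\pi)-\epsilon_\pi$.

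*Penalties.* The function $v_t(\delta)-2nR\delta^2$ is positive for small $\delta$ and negative at $\delta=1$. Let $\delta_t$ be a root, taking $\delta_t=\delta_m$ for $t\ge m$. Then $\bar v_t/(n\delta_t^2)=2R$, so the definition of $R_{\rm pen}$ forces $\gamma^t\bar v_t\le R$. Hence $\sum_t\gamma^t\bar v_t\le(m+H)R$.

Write $b_t=\min\{1,2nR\,\mathrm{disc}(\phi_t)^2\}$. If $b_t=1$, then $\mathrm{TV}_t-b_t\le0$. Otherwise use (2) and Lemma 7(a), and maximize the resulting quadratic in the discrepancy. In both cases,
$$\mathrm{TV}_t-b_t\le2\beta\Gamma L\,Y_t+\frac{\beta^2Y_t^2}{4\bar v_t}.$$
Apply the simulation lemma with expectation $\hat{\mathbb E}$ under the learned dynamics. By Lemma 7(b),
$$\tilde J(\pi_{\rm out})-J(\pi_{\rm out})\le H\,\hat{\mathbb E}\sum_t\gamma^t(\mathrm{TV}_t-b_t)\le KR .$$

For the comparator, note that the penalized rewards lie in $[-H,1]$. The simulation lemma under the true dynamics gives
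$$J(\pi)-\tilde J(\pi)\le H\,\mathbb E_\pi\sum_t\gamma^tb_t+2H^2\,\mathbb E_\pi\sum_t\gamma^t\mathrm{TV}_t .$$
By (E3), (2) and Cauchy–Schwarz, the right side is at most $KC_\pi R+K\sqrt{C_\pi/n}$. Since $R\ge n^{-1/2}$, the two bounds and the planner's guarantee prove the claim. ∎

### A.3 Lower bound

Put $D=m+1$. On $\mathbb R^D$, the discrepancy of any ensemble vanishes in some direction. We build one feature map that comes close to every direction.

**Lemma 8 (Folding).** Let $Q=\prod_{j=1}^m[0,\ell_j]$, with $\ell_1=1$ and all $\ell_j\in[0,1]$. Let $\delta\in(0,1]$ and $v=\big(\prod_j\max\{\ell_j,\delta\}\big)^{1/m}$. There is a map $F:Q\to\mathbb R^D$ with the following properties.

(a) $F$ is 1-Lipschitz from $\ell_\infty$ to $\ell_2$, satisfies $\|F\|_2\le1/12$, and vanishes on the face $z_1=0$.

(b) For every seminorm $N$ on $\mathbb R^D$ with a nonzero kernel, there are $z^+,z^-\in Q$ with $F(z^-)=-F(z^+)$ and
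$$\|F(z^+)\|_2\ge\frac{v}{288D},\qquad N(F(z^+))\le\frac{\delta}{12}\max_iN(e_i).$$

*Proof.* We define a map $f$ on part of $Q$ and then extend it. Set $f=0$ on the face $z_1=0$. Set $f(\frac16,0,\dots,0)=\delta e_1$ and $f(\frac13,0,\dots,0)=-\delta e_1$. Let $h=v/12$.

If $h\ge\delta$, we also use the half box $\{z_1\ge1/2\}$. Let $\ell'_j$ be its sides and put $\bar\ell_j=\max\{\ell_j',\delta\}$, so that $\prod_j\bar\ell_j\ge v^m/2$. Call a box with sides $\min\{\ell'_j,h\}$ a *brick*.

- A side with $\ell'_j\ge h$ contains $\lfloor(\ell'_j+h)/(2h)\rfloor\ge\bar\ell_j/(3h)$ intervals of length $h$, separated by gaps of length $h$. So the half box contains $M\ge\prod_{\ell'_j\ge h}\bar\ell_j/(3h)$ bricks at mutual $\ell_\infty$ distance at least $h$.
- For a side with $\ell'_j<h$, cover $[0,h]$ by at most $2h/\bar\ell_j$ subintervals of length $\bar\ell_j$, and place an interval of length $\ell_j'$ inside each. This gives $M'\le\prod_{\ell'_j<h}2h/\bar\ell_j$ bricks in $[0,h]^m$ whose union is within $\ell_\infty$ distance $\delta$ of every point.

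Consequently
$$M/M'\ge\prod_j\frac{\bar\ell_j}{3h}\ge\frac{4^m}{2}\ge2D .$$
The cube $[-h/2,h/2]^D$ has $D$ faces of the form $\{x_i=h/2\}$, each a copy of $[0,h]^m$. For each such face, let $f$ map $M'$ of the separated bricks isometrically onto the arrangement above. Let it map another $M'$ bricks onto the negative of that arrangement. The cube has diameter $h$, so $f$ is 1-Lipschitz in $\ell_\infty$ on the union of these bricks.

The face $z_1=0$, the two points and the half box are at mutual distance at least $1/6$, and $\|f\|_\infty\le1$. So $f$ is 12-Lipschitz in $\ell_\infty$ on its whole domain. By McShane's theorem [19], a real Lipschitz function on a subset of a metric space extends with the same constant. Extend each coordinate, clip it to $[-1,1]$, and set $F=f/(12D)$. This proves (a).

If $h<\delta$, the two points satisfy (b), since $\delta/(12D)>v/(144D)$. Otherwise, scale a nonzero vector $x$ in the kernel of $N$ so that it lies on one of the $D$ faces. Choose $z^+$ with $f(z^+)$ on that face and $\|f(z^+)-x\|_\infty\le\delta$. Choose $z^-$ with $f(z^-)=-f(z^+)$. Then $\|f(z^+)\|_2\ge h/2$ and
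$$N(f(z^+))=N(f(z^+)-x)\le D\delta\max_iN(e_i).$$
Dividing by $12D$ gives (b). ∎

**Proof of Theorem 3.** Choose a time $T$ and a scale $\delta$ that attain at least half the supremum defining $R$. Put
$$v=v_T(\delta),\qquad \eta=\min\Big\{\frac12,\frac1{n\delta^2}\Big\},\qquad \Delta=\frac{v}{4\cdot10^6\,D^{3/2}} .$$
We use only the first $D$ feature coordinates. The superscript $(1)$ marks the first coordinate of an action or observation, and $\Phi$ is the standard normal distribution function.

*Step 1: Dynamics.* The initial observation takes one of $2D+1$ values, called types and indexed by $j\in\{-D,\dots,D\}$. Type $0$ has probability $1-\eta$, and each other type has probability $\eta/(2D)$. For $j\ne0$ set
$$\phi_0(j;a_0)=\mathrm{sgn}(j)\,\frac{\delta}{12}\,a_0^{(1)}e_{|j|}.$$

Let $z(a_{0:T})$ consist of the first $m$ coordinates of $(w_0a_T,w_1a_{T-1},\dots,w_Ta_0,0,0,\dots)$. This map is onto the box with sides $\ell_{T,1},\dots,\ell_{T,m}$. Set $\phi_T=F(z(a_{0:T}))$, with $F$ from Lemma 8. If $T=0$, this last definition applies only at type $0$. All other features are zero. Condition (1) holds with $L=1$.

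The matrix $\Theta$ has first row $\theta^\top$ and all other rows zero. We choose $\theta$, with $\|\theta\|_2\le1$, in Step 3.

*Step 2: Rewards and logging policy.* Type $j$ is tested at time $t_j$, where $t_0=T$ and $t_j=0$ otherwise. A run *complies* if its action at the test has first coordinate $0$ for type $0$, or $1$ for any other type. The reward at the test is
$$\tfrac12-\gamma\Big(\Phi(\theta^\top\phi_{t_j})-\tfrac12+g_j\mathbf 1\{\text{the run does not comply}\}\Big).$$
The reward at the next step is $\mathbf 1\{y^{(1)}_{t_j+1}>0\}$, and all other rewards are zero. Set $g_0=\Delta$. For $j\neq0$, set $g_j=1/4$ in the halting case and $g_j=\Delta$ in the penalty case.

All features have norm at most $1/12$, so $|\Phi(\theta^\top\phi)-1/2|\le1/30$ and the rewards lie in $[0,1]$. The terms involving $\Phi$ cancel in expectation. The true return of type $j$ is therefore
$$\gamma^{t_j}\frac{1+\gamma}{2}-\gamma^{t_j+1}g_j\Pr(\text{no compliance}\mid j). \tag{4}$$

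Let $\pi_b$ always play the zero action, except that $a_0^{(1)}=1$ for types $j\ne0$. It always complies, so it is optimal. It does not depend on $\theta$.

*Step 3: Every ensemble agrees on a wrong prediction.* On $\mathbb R^D$, the seminorm $\mathrm{disc}$ vanishes on the solutions of the $m<D$ linear equations $(\Theta_i-\Theta_1)x=0$, $i\ge2$. Take $z^\pm$ from Lemma 8(b), and put
$$u=F(z^+),\qquad \tau_*=\frac{\delta}{12}\max_{i\le D}\mathrm{disc}(e_i).$$
Then $\mathrm{disc}(\pm u)\le\tau_*$. Let $\hat\theta$ be the first row of $\hat\Theta$, and define the odd function
$$\mathrm{err}(x)=\Phi(\hat\theta^\top x)-\Phi(\theta^\top x).$$

Draw $\theta\sim\mathcal N(0,I_D/(100D))$, so that $\|\theta\|_2\le1$ with probability at least $0.99$. The only informative observations are the values $y_1^{(1)}$ in the $n'$ trajectories of nonzero type. Since $\mathbb E[n'\delta^2]=n\eta\delta^2\le1$, we have $n'\delta^2\le100$ with probability at least $0.99$. In that case the posterior of $\theta$ is Gaussian with precision at most $101D\cdot I$.

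The fitting rule does not use rewards. Hence $u$ and $\hat\theta$ are determined by the observations, the actions and independent randomness. Given these, $\theta^\top u$ is Gaussian with standard deviation at least $\|u\|_2/(11\sqrt D)$. With conditional probability at least $0.99$,
$$|(\hat\theta-\theta)^\top u|\ge\frac{\|u\|_2}{1100\sqrt D}.$$

On the intersection of these three events, $|\theta^\top u|\le1/12$. The function $\Phi$ is increasing, and $\Phi'\ge1/3$ on $[-1/2,1/2]$. So $|\mathrm{err}(u)|\ge\|u\|_2/(3300\sqrt D)\ge4\Delta$. By averaging, there is a fixed $\theta$ in the unit ball for which
$$\max\{\mathrm{err}(u),\mathrm{err}(-u)\}\ge4\Delta \tag{5}$$
with probability at least $0.97$. Fix this $\theta$. The event (5) does not depend on $\tau$, $\kappa$ or $b$.

*Step 4: From planning to loss.* Adding a constant to $b$ does not affect the planner, so assume $b(0)=0$. Consider a course of action at type $j$. Its *score* is its pessimistic return minus the true optimal return of that type, divided by $\gamma^{t_j+1}$. With test feature $x$, the score is
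$$\mathrm{err}(x)-g_j\mathbf 1\{\text{no compliance}\}$$
before pessimism is applied. A penalty at the test subtracts $b(\mathrm{disc}(x))/\gamma$. A halt at the test makes the score at most $-\Phi(\theta^\top x)\le-7/15$. Later halts or penalties can only lower the score, and zero actions avoid them.

Features vanish before the test, so the probability of compliance is the same in the true and pessimistic MDPs. Any action sequence leading to the test can also be played open loop.

Suppose that, at type $j$, complying scores at least $\mu$ below some alternative. Let $P$ be the probability that $\pi_{\rm out}$ complies at that type. Near-optimality gives $\epsilon_\pi\ge\rho_0(j)\gamma^{t_j+1}\mu P$. Combining this with (4),
$$J(\pi_b)-J(\pi_{\rm out})+\epsilon_\pi\ \ge\ \rho_0(j)\,\gamma^{t_j+1}\min\{\mu,g_j\}. \tag{6}$$

*Step 5: No tuning succeeds.* Let $i$ attain the maximum in the definition of $\tau_*$. Complying at types $\pm i$ gives discrepancy $\tau_*$. On the event (5), there are four cases.

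- *Halting with $\tau<\tau_*$.* At type $i$, complying scores at most $-7/15$, while zero actions score $-1/4$. The right side of (6) is at least $\gamma\eta/(10D)$.
- *Halting with $\tau\ge\tau_*$.* Both $u$ and $-u$ are known. At type $0$, steering to one of $z^\pm$ scores at least $3\Delta$, while complying scores $0$. The right side of (6) is at least $\gamma^{T+1}\Delta/2$.
- *Penalty with $b(\tau_*)\ge2\gamma\Delta$.* Since $\mathrm{err}$ is odd, complying scores at most $-2\Delta$ at one of the types $\pm i$. Zero actions score $-\Delta$. The right side of (6) is at least $\gamma\eta\Delta/(2D)$.
- *Penalty with $b(\tau_*)<2\gamma\Delta$.* At type $0$, steering to one of $z^\pm$ scores at least $4\Delta-\Delta-2\Delta=\Delta$. The right side of (6) is at least $\gamma^{T+1}\Delta/2$.

Finally, $\gamma\ge1/2$, $v\le1$ and $\eta\ge\frac12\min\{1,1/(n\delta^2)\}$. Up to an absolute constant times $m^{-3}$, the left side of (6) is therefore at least $\min\{\gamma^Tv,1/(n\delta^2)\}$ for halting, and at least $v\min\{\gamma^T,1/(n\delta^2)\}$ for penalties. The relevant quantity is at least $R/2$ by the choice of $T$ and $\delta$. ∎

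### A.4 Evaluating the rates

**Proof of Corollary 4.** Put $\alpha=1-qW/m\in(0,1)$. Then $v_t(\delta)\le\delta^\alpha$, with equality at $t=W-1$. The claim follows from
$$\sup_\delta\min\Big\{\delta^\alpha,\frac1{n\delta^2}\Big\}=n^{-\alpha/(2+\alpha)},\qquad \sup_\delta\delta^\alpha\min\Big\{1,\frac1{n\delta^2}\Big\}=n^{-\alpha/2}.\qquad∎$$

**Proof of Corollary 5.** Both rates are nonincreasing in $n$. For every $\delta$, monotonicity of the $v_t$ gives
$$\Psi(0+)\le R_{\rm pen}\le R_{\rm halt}\le\max\{\Psi(\delta),1/(n\delta^2)\}.$$
So both rates tend to $\Psi(0+)$. If $q(t+1)<m$, then $v_t(0+)=0$. Otherwise $v_t(0+)$ is the stated geometric mean, and the first such time is $\lceil m/q\rceil-1$. When $w_i=\omega^i$ and $q$ divides $m$, that mean is $\omega^{(m/q-1)/2}$. ∎

**Proof of Corollary 6.** Let $\delta=\epsilon^\zeta$ for a fixed $\zeta>0$. Times beyond $m/q$ do not affect $\Psi$, so write $t=sm/q$ with $s\in[0,1]$. The logarithm of $v_t$ is a Riemann sum, and uniformly in $t$,
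$$\frac{\log(\gamma^tv_t(\delta))}{\log\epsilon}=gxs+\int_0^s\min\{axu,\zeta\}\,du+(1-s)\zeta+o(1).$$
The main term has derivative $gx+\min\{axs,\zeta\}-\zeta$ in $s$. It is therefore minimized at $s=(\zeta-gx)/(ax)$, clipped to $[0,1]$. Hence $\Psi(\epsilon^\zeta)=\epsilon^{E(\zeta)+o(1)}$, where
$$E(\zeta)=\begin{cases}\zeta,&\zeta\le gx,\\[2pt] \zeta-\dfrac{(\zeta-gx)^2}{2ax},&gx\le\zeta\le(g+a)x,\\[6pt] (g+a/2)x,&\zeta\ge(g+a)x.\end{cases}$$

The factors $KC$ and $m^3$ in Theorems 2 and 3 are $\epsilon^{-o(1)}$. If $(g+a/2)x<1$, the floor of Corollary 5 is $\epsilon^{(g+a/2)x+o(1)}$, and Theorem 3 excludes every $n$.

If $(g+a/2)x>1$, then $E$ is strictly increasing near the unique solution $\zeta_*$ of $E(\zeta)=1$. For every $\delta$, the rate $R_{\rm halt}$ lies between the minimum and the maximum of $\Psi(\delta)$ and $1/(n\delta^2)$. For fixed $\zeta>\zeta_*$ and small $\epsilon$, Theorem 2 then shows that $n=\lceil\epsilon^{-E(\zeta)-2\zeta}\rceil$ suffices. For fixed $\zeta<\zeta_*$, Theorem 3 excludes every $n\le\epsilon^{-E(\zeta)-2\zeta}$.

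Thus $n^*=\epsilon^{-1-2\zeta_*+o(1)}$. Solving $E(\zeta_*)=1$ gives $\zeta_*=1$ when $gx\ge1$, and $\zeta_*=\zeta(x)$ otherwise. ∎
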